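# The Price of Stability: Sharp Sample-Size Bounds for Multi-source Variable Importance

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable variable importance is the largest predictive gain that one model can secure on each of $M$ data sources. We ask how many more observations per source it requires than ordinary variable importance.

Consider a bounded, concave, Lipschitz objective with convex model classes and covariate density ratios at most $\kappa$, and put $H=\min\{\kappa\log M,M\}$. Suppose some procedure estimates ordinary importance from $n$ observations at every law within Kullback–Leibler divergence $\rho\ge0$ of a source mixture. At any fixed accuracy, and for small $\rho$, order $n\{\sqrt H+H/(1+n\rho)\}$ observations per source then give a finite-sample confidence interval for stable importance. The adversarial weights need not be unique, the importance may be zero, and no regression function has to be learned. For $4\le\kappa\le M^{1-\gamma}$ with $\gamma>0$ fixed, we prove a matching worst-case lower bound for all estimators, already for least squares.

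If the two single-source predictiveness values can be estimated under every distribution, the requirement drops to order $n\log n+\log M$, which is also sharp in the worst case. We further derive minimax sample sizes for a categorical exposure.

**Keywords:** Stable association; Variable importance; Group distributionally robust learning; Covariate overlap; Minimax lower bound.

## 1 Introduction

### 1.1 Background and motivation

The importance of an exposure $X$ for an outcome $Y$, given covariates $Z$, is commonly measured by how much prediction improves when $X$ is added to $Z$. When the data come from several populations, an improvement is more credible if a single model of the exposure effect achieves it in all of them.

Wang, Si, Guo and Liu (2024) formalized this idea through a maximin reward $I^*$, called the MIMAL importance. Their main message is that inference on $I^*$ asks no more of the learning method than single-source inference does. They establish this for fixed $M$, bounded overlap, a unique saddle point, and regression functions learned at rate $o(n^{-1/4})$ uniformly over source mixtures.

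That result leaves the statistical cost of stability open. A consortium may have many sites with very different covariate distributions. Moreover, ordinary importance can often be estimated long before any regression function can be learned. We therefore ask:

> If $n$ observations suffice to measure ordinary importance, by whatever method, how many observations per source are needed to measure stable importance?

### 1.2 Related works

**Estimating predictiveness.** Williamson et al. (2023) give a general theory of single-source importance based on accurate learners. Valiant and Valiant (2011), Kong and Valiant (2018), and Jiao et al. (2018, 2019) show in specific models that an optimal risk, or a related distance, can be estimated with fewer observations than learning requires.

**Multi-source learning and inference.** Meinshausen and Bühlmann (2015) introduced maximin effects, and Guo (2024) developed inference for them in linear models. Haghtalab et al. (2022), Zhang et al. (2024) and Peng (2024) show that, with sampling on demand, learning a robust predictor costs little more than single-distribution learning. Their bounds involve the capacity of the model class. They do not relate the costs of estimating the two optimal values.

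**Subsampling and composite testing.** Medians over subsamples and $U$-statistics of growing order are studied by Minsker (2022). Square-root dependence on the log confidence level is known for identity testing (Diakonikolas et al., 2018). Blanchard et al. (2018) show that a convex null hypothesis can be much harder to test than a point null. We credit the ideas behind individual lemmas where they are used.

### 1.3 Our results and contributions

Fix the accuracy and the confidence level, and let $H=\min\{\kappa\log M,M\}$. The answer depends on the set of laws at which the single-source procedure is reliable.

| The $n$-sample procedure is accurate at | Observations per source | Sharp in the worst case when |
|---|---|---|
| source mixtures only | $nH$ | $4\le\kappa\le M^{1-\gamma}$ |
| all laws within divergence $\sqrt H/n$ of a mixture, for large $n$ | $n\sqrt H$ | $4\le\kappa\le M^{1-\gamma}$ |
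| all laws, for both predictiveness values | $n\log n+\log M$ | $M\ge n^{1+\gamma}$ |

The first two rows are the endpoints of one formula, $n\{\sqrt H+H/(1+n\rho)\}$. Theorem 1 attains it, with source-specific confounding adjustment and with paired designs allowed. Theorem 2 shows that no estimator improves on it. Theorems 3 and 4 give the third row.

Stability can therefore cost a polynomial factor in $M$, even when each source's own importance is known exactly. Without an overlap restriction, the exponents in $nM$ and $n\sqrt M$ cannot be lowered. The cost comes from covariate shift: a source can dilute another source's signal wherever it puts extra covariate mass. Our lower bound arranges these regions according to an error-correcting code.

The same effect appears in a basic model. For an exposure with $d$ levels and known covariate laws, one source needs $O(\sqrt d)$ observations. For $4\le\kappa\le M^{1-\gamma}$, stable importance needs order $\min\{d,\sqrt{d\kappa\log M}\}+\log M$ per source.

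These results concern sample size at a prescribed accuracy. They do not contradict the fixed-$M$ limit theorems of Wang et al. (2024), and we do not derive limiting distributions.

### 1.4 Outline of the Paper

Section 2 sets up the problem and Section 3 describes the estimator. Section 4 states the general upper and lower bounds. Section 5 treats categorical exposures, and Section 6 concludes. All proofs are in the Appendix.

## 2 Setup and Framework

Write $[M]=\{1,\dots,M\}$, $\Delta^M$ for the probability simplex, $\mathrm{KL}$ for Kullback–Leibler divergence, and $\mathrm{TV}$ for total variation distance. Sample spaces are standard Borel, and suprema over model classes are assumed measurable. The letters $c,C$ denote positive constants that may change between occurrences.

### 2.1 Stable importance with confounding adjustment

Source $m$ has law $P^{(m)}$ for $O=(Y,X,Z)$. We observe $N$ i.i.d. rows $(O_i^{(1)},\dots,O_i^{(M)})$. Our upper bounds allow any dependence within a row. Our lower bounds hold with independent sources.

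Given an objective $\ell$, a shared class $\mathcal F$ and source-specific classes $\mathcal G^{(m)}$, define

$$
R^{(m)}(f,g)=\mathbb E^{(m)}\ell\{Y,f(X,Z)+g(Z)\}-\sup_{b\in\mathcal G^{(m)}}\mathbb E^{(m)}\ell\{Y,b(Z)\},
$$

$$
I^*=\sup_{f\in\mathcal F,\;g^{(m)}\in\mathcal G^{(m)}}\ \min_{m\in[M]}R^{(m)}(f,g^{(m)}).
$$

**Assumption 1.** The classes $\mathcal F$ and $\mathcal G^{(m)}$ are convex, $0\in\mathcal F$, and $|f|\le1$ for all $f\in\mathcal F$. On an interval containing all values of $f+g$, the map $u\mapsto\ell(y,u)$ is concave and $B$-Lipschitz, with values in $[-B,0]$.

**Assumption 2 (Overlap).** There is a probability measure $\mu$ with $P^{(m)}_{X,Z}\le\kappa\mu$ for all $m$.

Assumption 2 holds if the covariate density ratios are at most $\kappa$. It always holds with $\kappa=M$, by taking $\mu$ to be the average covariate law. We may therefore assume $\kappa\le M$.

By the *least squares setting* we mean the following case: $Y\in\{-1,1\}$, there is no $Z$, $\mathcal G^{(m)}=\{0\}$, $\ell(y,u)=-(y-u)^2$, and $\mathcal F$ contains all measurable functions bounded by one. Here $B=4$.

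### 2.2 Reduction to pooled populations

For a law $Q$ of $W=(S,Y,X,Z)$, where $S\in[M]$ is a source label, let

$$
V_1(Q)=\sup_{f,\boldsymbol g}\mathbb E_Q\,\ell\{Y,f(X,Z)+g^{(S)}(Z)\},\qquad
V_0(Q)=\sup_{\boldsymbol g}\mathbb E_Q\,\ell\{Y,g^{(S)}(Z)\}.
$$

Then $\Psi=V_1-V_0$ is the ordinary importance of $X$ in the single population $Q$, adjusting for $(S,Z)$. Each $V_i$ is convex and $B$-Lipschitz in total variation. In the least squares setting, $\Psi(Q)=\mathbb E_Q[\{\mathbb E_Q(Y\mid X)\}^2]$.

Let $P_q$ be the law under which $S\sim q$ and $O\mid S\sim P^{(S)}$. Let $\Delta_s$ be the set of $q\in\Delta^M$ whose entries are multiples of $1/s$.

**Lemma 1 (Sparse adversarial weights).** Under Assumptions 1 and 2, $I^*=\min_{q\in\Delta^M}\Psi(P_q)$, and

$$
0\le\min_{q\in\Delta_s}\Psi(P_q)-I^*\le B\sqrt{\kappa/s}.
$$

We will also use the count

$$
\log|\Delta_s|=\log\binom{s+M-1}{s}\le\min\big\{s\log M,\ M\log(e+es/M)\big\}.\tag{1}
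$$

## 3 Method

The input is any single-population procedure $T_q$ that maps $n$ pooled observations to a number. It may be randomized. It may also use $q$, since the statistician chooses $q$.

**Algorithm 1.** Given an accuracy $\varepsilon$, set $s=\lceil B^2\kappa/\varepsilon^2\rceil$.

1. For each $q\in\Delta_s$, draw $S_1,\dots,S_N$ independently from $q$ and put $W_i=(S_i,O_i^{(S_i)})$.
2. Let $\widehat\Psi_q$ be a median, conditional on $W_1,\dots,W_N$, of $T_q$ applied to $n$ of these observations drawn without replacement.
3. Return $\widehat I=\min_{q\in\Delta_s}\widehat\Psi_q$.

**Remark 1.** The $W_i$ are i.i.d. from $P_q$ even in a paired design, because each row is used once. The algorithm needs no gradients, so $T_q$ may be built from forests or nearest neighbors. The grid has polynomial size in $M$ for fixed $\kappa$, $B$ and $\varepsilon$, but it can be exponentially large otherwise. We make no claim of computational efficiency.

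## 4 Theoretical Analysis

### 4.1 Locally reliable procedures

**Assumption 3 ($(\varepsilon,\rho)$-accuracy).** For every $q\in\Delta^M$ and every $Q$ with $\mathrm{KL}(Q\|P_q)\le\rho$,

$$
Q^n\{|T_q-\Psi(Q)|>\varepsilon\}\le1/4.
$$

With $\rho=0$, this asks only for accuracy at one mixture at a time, with constant probability. It does not ask for simultaneous accuracy over $q$, or for an estimate of any regression function.

**Theorem 1 (Upper bound).** Suppose Assumptions 1–3 hold with $0\le\rho\le\varepsilon^2/(2B^2)$. Let $\alpha\le1/2$ and $L=\log(|\Delta_s|/\alpha)$. There is an absolute constant $C$ such that

$$
N\ge Cn\Big(\sqrt L+\frac{L}{1+n\rho}\Big)\tag{2}
$$

implies $\mathbb P(\widehat I-3\varepsilon\le I^*\le\widehat I+2\varepsilon)\ge1-\alpha$.

By (1), $L=O(H)$ for $M\ge2$ and fixed $B,\varepsilon,\alpha$. Data-driven intervals transfer in the same way.

**Corollary 1 (Interval estimation).** In Theorem 1, replace Assumption 3 by the requirement that an interval $[T_q^-,T_q^+]$ covers $\Psi(Q)$ with probability at least $3/4$ for the same laws $Q$. Let $\widehat I^\pm$ be the outputs of Algorithm 1 applied to $T^\pm$. Under (2), the interval $[\widehat I^--2\varepsilon,\ \widehat I^++\varepsilon]$ covers $I^*$ with probability at least $1-\alpha$.

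Splitting the data into disjoint batches would require $N\asymp nL$. Overlapping subsamples do better because of the following tail bound.

**Lemma 2.** Let $W_1,\dots,W_N$ be i.i.d. from $P$, with $N\ge2n$. Let $U$ be the average of a $[0,1]$-valued function $h$ over all ordered $n$-tuples with distinct indices. Suppose $\mathbb E_{Q^n}h\le u$ whenever $\mathrm{KL}(Q\|P)\le\rho$, where $\rho>0$. Then, for $t>0$,

$$
\mathbb P(U\ge u+t)\le\exp\Big[-\min\Big\{\frac{t^2N^2}{16n^2},\ \frac{tN\rho}{4}\Big\}\Big].
$$

### 4.2 Optimality

The next result shows that both terms in (2) are necessary. It applies to every estimator, including those designed for the particular model.

**Theorem 2 (Lower bound).** There is an absolute constant $\varepsilon_0>0$ with the following property. For $\varepsilon,\gamma\in(0,1)$ there is $c=c(\varepsilon,\gamma)>0$ such that, whenever $4\le\kappa\le M^{1-\gamma}$, $\omega\ge0$, and $n$ is sufficiently large given these quantities, there is a model in the least squares setting for which:

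1. all covariate density ratios are less than $\kappa$;
2. a single procedure using $n$ observations is $(\varepsilon,\omega/n)$-accurate throughout the model;
3. every estimator that is within $\varepsilon_0$ of $I^*$ with probability at least $3/4$ throughout the model needs

$$
N\ge cn\Big(\sqrt{\kappa\log M}+\frac{\kappa\log M}{1+\omega}\Big).
$$

For $\varepsilon\le\varepsilon_0/3$ and $\rho=\omega/n$, Theorems 1 and 2 agree up to a constant factor.

**Remark 2.** In these models only one source is unknown. In the model that yields the square-root term, all covariate laws are known as well, and each source's own importance is a known constant, either $1/2$ or $3/4$. The difficulty lies in deciding whether some mixture of the known sources dilutes all of the unknown source's signal.

### 4.3 Distribution-free procedures

If the single-source procedure is valid under every law, the polynomial cost disappears. Let $\widehat P_q$ be $P_q$ with each source replaced by its empirical law, and put $\widetilde I=\min_q\Psi(\widehat P_q)$. By Lemma 1, $\widetilde I$ is the in-sample maximin reward.

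**Theorem 3.** Suppose Assumption 1 holds. Suppose also that each of $V_0$ and $V_1$ can be estimated from $n\ge2$ observations to within $\varepsilon$, with probability at least $3/4$, under every law of $W$. Then for $\alpha\le1/2$, with probability at least $1-\alpha$,

$$
|\widetilde I-I^*|\le2\varepsilon+CB\Big\{\frac{n\log n}{N}+\sqrt{\frac{\log(M/\alpha)}{N}}\Big\},
$$

where $C$ is an absolute constant.

The single-source procedures only need to exist, since $\widetilde I$ does not use them. The proof relies on the following bound for plug-in bias.

**Lemma 3.** Let $V$ be $B$-Lipschitz in total variation. Suppose it can be estimated from $n\ge2$ observations to within $\varepsilon$, with probability at least $3/4$, under every law. Then the empirical law $\widehat P_N$ of $N$ draws from any $P$ satisfies

$$
|\mathbb EV(\widehat P_N)-V(P)|\le2\varepsilon+CB\big(n\log n/N+N^{-1/2}\big).
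$$

## 5 Example: A Categorical Exposure

Consider the least squares setting with $X\in[d]$. Let $N^*$ be the smallest number of observations per source for which $I^*$ can be estimated to within $\varepsilon$, with probability at least $3/4$, in the worst case.

**Theorem 4.** Fix $0<\varepsilon\le\varepsilon_0$ and $\gamma\in(0,1)$, and let $d$ be sufficiently large. The following hold with constants depending only on $\varepsilon$ and $\gamma$.

(a) Suppose the covariate laws are known and range over those satisfying Assumption 2, where $4\le\kappa\le M^{1-\gamma}$. Then

$$
N^*\asymp\min\{d,\sqrt{d\kappa\log M}\}+\log M.
$$

(b) Suppose the covariate laws are unknown and unrestricted. Then

$$
N^*\asymp d/\log d\quad\text{if } 1\le M\le d^{1-\gamma},\qquad
N^*\asymp d+\log M\quad\text{if } M\ge d^{1+\gamma}.
$$

By part (a), the advantage of knowing the covariate laws shrinks as overlap worsens, and it is gone once $\kappa\log M$ reaches $d$.

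By part (b), with unknown covariate laws, up to $d^{1-\gamma}$ sources cost only a constant factor per source. Taking $n\asymp d/\log d$ and $M\ge d^{1+\gamma}$ shows that the order $n\log n+\log M$ in Theorem 3 cannot be improved.

## 6 Conclusion and Discussion

We have determined, up to constants and in the stated ranges, the worst-case cost of passing from ordinary to stable variable importance. It depends on the number of sources, on their covariate overlap, and on how far from the source mixtures the single-source procedure remains reliable.

Three questions remain open here. First, the constant in Theorem 2 depends on $\gamma$, so for $\kappa=M$ we identify the optimal exponent of $M$ but not the exact order. Second, for distribution-free procedures and general classes, we do not know whether $\log n$ can be replaced by $\log M$ when there are few sources. Third, it would be useful to attain (2) without enumerating a grid.

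## Appendix: Proofs

### A.1 Proof of Lemma 1

We use the online gradient argument of Zinkevich (2003). Put $\bar R_m(f)=\sup_gR^{(m)}(f,g)$. The adjustments are optimized separately for each source, so

$$
I^*=\sup_f\min_m\bar R_m(f),\qquad\Psi(P_q)=\sup_f\sum_mq_m\bar R_m(f)\ge I^*.
$$

Each $\bar R_m$ is concave and $G$-Lipschitz in $L^2(\mu)$, where $G=B\sqrt\kappa$. Extend it to all of $L^2(\mu)$ by $\sup_{f'\in\mathcal F}\{\bar R_m(f')-G\|f-f'\|\}$. The extension keeps both properties, so it has supergradients of norm at most $G$.

Start at $f_1=0$. At step $t$, choose $m_t$ minimizing $\bar R_m(f_t)$ and a supergradient $v_t$ of $\bar R_{m_t}$ at $f_t$. Let $f_{t+1}$ be the projection of $f_t+\eta v_t$ onto the closure of $\mathcal F$, where $\eta=1/(G\sqrt s)$. For $f\in\mathcal F$,

$$
\|f_{t+1}-f\|^2\le\|f_t-f\|^2-2\eta\{\bar R_{m_t}(f)-\bar R_{m_t}(f_t)\}+\eta^2G^2.
$$

Sum over $t\le s$, using $\|f\|\le1$ and $\bar R_{m_t}(f_t)\le I^*$. This gives $s^{-1}\sum_t\bar R_{m_t}(f)\le I^*+G/\sqrt s$ for every $f\in\mathcal F$. The empirical law of $m_1,\dots,m_s$ is the required element of $\Delta_s$. Letting $s\to\infty$ and using continuity in $q$ gives the first claim. ∎

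### A.2 Proofs of Lemma 2, Theorem 1 and Corollary 1

*Proof of Lemma 2.* We condition on the rare event, as in Csiszár (1984). We then use the decorrelation argument of Raghavendra and Tan (2012) and Berta et al. (2024).

Let $E=\{U\ge u+t\}$ have probability $e^{-K}>0$. The law $\nu=P^N(\cdot\mid E)$ is exchangeable, and $\mathrm{KL}(\nu\|P^N)=K$. Under $\nu$, let $Q_k$ be the conditional law of $W_{k+1}$ given $W_1,\dots,W_k$, and put $a_k=\mathbb E_\nu\mathrm{KL}(Q_k\|P)$. The chain rule gives $\sum_{k<N}a_k=K$.

By exchangeability, $(W_1,\dots,W_k,W_{k+j+1})$ has the law of $(W_1,\dots,W_{k+1})$. Hence

$$
\mathbb E_\nu\mathrm{KL}(Q_{k+j}\|Q_k)=a_{k+j}-a_k.\tag{3}
$$

In particular $a_k$ is nondecreasing, and so $a_k\le2K/N$ for $k\le N/2$.

The first half of the sample contains $\lfloor N/(2n)\rfloor\ge N/(4n)$ consecutive blocks of length $n$. By telescoping, some $k$ with $k+n\le N/2$ satisfies $a_{k+n}-a_k\le8nK/N^2$.

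By (3) and the chain rule, the conditional law of $(W_{k+1},\dots,W_{k+n})$ has expected divergence at most $8n^2K/N^2$ from $Q_k^n$. Also, $\nu\{\mathrm{KL}(Q_k\|P)>\rho\}\le2K/(N\rho)$. Exchangeability and Pinsker's inequality now give

$$
u+t\le\mathbb E_\nu U=\mathbb E_\nu h(W_{k+1},\dots,W_{k+n})\le u+\frac{2K}{N\rho}+\frac{2n\sqrt K}{N}.
$$

One of the last two terms is at least $t/2$, which proves the bound. ∎

*Proof of Theorem 1.* Fix $q$. Let $h$ be the probability, over the internal randomness of $T_q$, that $|T_q-\Psi(P_q)|>2\varepsilon$.

If $\mathrm{KL}(Q\|P_q)\le\rho$, then

$$
|\Psi(Q)-\Psi(P_q)|\le B\sqrt{2\rho},\tag{4}
$$

which is at most $\varepsilon$, so $\mathbb E_{Q^n}h\le1/4$. If instead $\mathrm{KL}(Q\|P_q)\le1/(32n)$, then $\mathrm{TV}(Q^n,P_q^n)\le1/8$, so $\mathbb E_{Q^n}h\le3/8$.

Apply Lemma 2 with $u=3/8$, $t=1/8$ and radius $\max\{\rho,1/(32n)\}\ge(1+n\rho)/(33n)$. Under (2), $\mathbb P(U\ge1/2)\le e^{-L}$. When $U<1/2$, every median lies within $2\varepsilon$ of $\Psi(P_q)$. A union bound over $\Delta_s$ and Lemma 1 finish the proof. ∎

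For Corollary 1, use the same pooled samples for both endpoints. Repeat the argument with $h$ equal to the probability that $\Psi(P_q)\notin[T_q^--\varepsilon,T_q^++\varepsilon]$. ∎

### A.3 A family of hard sources

The family has positive integer parameters $k,b,D,r$ and a parameter $\tau\in[0,1/2]$. Put $J=8kb$, and divide $[J]$ into $k$ blocks of length $8b$.

**The code.** There are vectors $v_1,\dots,v_{8b}\in\mathbb F_2^b$ such that no nonempty set of at most $b/8$ of them sums to zero. Indeed, for uniformly random vectors, the expected number of such sets is at most $2^{8b\,h_2(1/64)-b}<1$, where $h_2$ is binary entropy. This is the Gilbert–Varshamov argument.

For $u\in\mathbb F_2^b$, define the codeword $c(u)_j=(-1)^{\langle u,v_j\rangle}$. The codewords form a group under coordinatewise multiplication. For uniform $u$,

$$
\mathbb E\prod_{j\in A}c(u)_j=0\qquad\text{whenever }1\le|A|\le b/8.\tag{5}
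$$

There is also a sign vector $\bar c$ that agrees with each codeword in at most three quarters of the coordinates. By Hoeffding's inequality, a random sign vector fails with probability at most $2^be^{-b}<1$. By the group property, every vector $\bar c\,c(u)$ has the same agreement bound.

**The covariate space.** It consists of a point $\star$ and $2J$ strata, indexed by $(j,a)\in[J]\times\{-1,1\}$. Each stratum consists of $D$ *cells*, and each cell is a copy of the unit sphere in $\mathbb R^r$. The reference measure $\mu$ puts mass $1/2$ on $\star$ and spreads the rest uniformly. For $r=1$, the space has $4JD+1$ points.

**The signal source.** Source 1 depends on unknown signs $\xi\in\{-1,1\}^J$ and on an unknown unit vector $\theta_e$ for each cell $e$. Its covariate density with respect to $\mu$ is $1$ at $\star$ and $1+\tau a\xi_j$ on stratum $(j,a)$. Call the strata $(j,\xi_j)$ *active*. Its outcome is:

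- $Y=-1$ at $\star$;
- $Y=\operatorname{sign}\langle\theta_e,v\rangle$ at a point $v$ of a cell $e$ in an active stratum;
- an independent fair sign elsewhere.

**The masking sources.** There is one for each block $i$ and each $u\in\mathbb F_2^b$. Its covariate density is $1$ at $\star$, and on stratum $(j,a)$ it is

$$
\tfrac12+k\,\mathbf 1\{j\text{ lies in block }i,\ a=c(u)_j\},
$$

where $c(u)$ is indexed by position within the block. It has $Y=1$ at $\star$, and $Y$ is a fair sign elsewhere. These sources are completely known.

This gives $1+k2^b$ sources. To obtain more, repeat a masking source. All density ratios are at most $2k+1\le3k$.

**The importance of a mixture.** Write $t=q_1$. Let $\pi_q(j,a)$ be the $q$-weighted sum of the masking densities on stratum $(j,a)$, and put

$$
w_q(j,a)=\frac{t^2}{t+\pi_q(j,a)}\in[0,t],\qquad\vartheta_q=\frac1J\sum_jw_q(j,\xi_j).
$$

Only $\star$ and the active strata contribute to $\Psi(P_q)$. The function $x\mapsto x^2/(x+\pi)$ has derivative in $[0,1]$, so

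$$
0\le\Psi(P_q)-\tfrac12(1-2t)^2-\tfrac14\vartheta_q\le\tau/4.\tag{6}
$$

**Lemma 4.** There is an absolute constant $\varepsilon_0\in(0,1/72]$, and for each $\gamma\in(0,1)$ a constant $c_\gamma>0$, with the following property. Suppose

$$
k\le2^{b/\gamma},\qquad\tau\le4\varepsilon_0,\qquad3N\le JD,\qquad\frac{N\tau^2}{J}+\frac{N^2}{J^2Dr}\le c_\gamma .
$$

Then no estimator is within $\varepsilon_0$ of $I^*$ with probability at least $3/4$ throughout this family.

*Proof.* We compare two priors. Under the first, the blocks of $\xi$ are independent copies of $c(u)$ with $u$ uniform. Under the second, they are independent copies of $\bar c\,c(u)$. Under both, the $\theta_e$ are independent and uniform.

*Step 1: separation.* Define

$$
G(p)=\min_{0\le t\le1}\Big[\frac{(1-2t)^2}{2}+\frac{t^2}{4\{t+(1-t)(1/2+p)\}}\Big].
$$

Under the first prior, give weight $(1-t)/k$ to a masking source that matches $\xi$ in each block. Then $\pi_q(j,\xi_j)=3(1-t)/2$ for all $j$, and (6) gives $I^*\le G(1)+\tau/4$.

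Under the second prior, the agreement bound gives $J^{-1}\sum_j\pi_q(j,\xi_j)\le(1-t)(1/2+3/4)$ for every $q$. Jensen's inequality and (6) give $I^*\ge G(3/4)$.

For $p=3/4$, the bracket equals $1/18$ at $t=1/2$ and is at least $1/2$ at the endpoints. Its minimizer is therefore interior, and at an interior $t$ the bracket is strictly decreasing in $p$. Hence $4\varepsilon_0:=G(3/4)-G(1)$ lies in $(0,1/18]$. The values of $I^*$ under the two priors differ by at least $3\varepsilon_0$.

*Step 2: one pair of strata.* Only source 1 is informative. Replace its sample size by a Poisson variable with mean $8N$, which is at least $N$ with probability at least $0.99$.

After integrating out the $\theta_e$, the data in the $J$ pairs of strata are independent given $\xi$. Write $\Gamma_{\xi_j}$ for the law of the data in pair $j$, and set

$$
\bar\Gamma=\tfrac12(\Gamma_++\Gamma_-),\qquad d\Gamma_\pm/d\bar\Gamma=1\pm\phi,\qquad\beta=\int\phi^2\,d\bar\Gamma\le1 .
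$$

Then $\beta$ is at most the squared Hellinger distance $\int(\sqrt{d\Gamma_+}-\sqrt{d\Gamma_-})^2$.

An active cell contains a Poisson number of points with mean $x\le3N/(JD)\le1$. Its $\chi^2$-divergence from the same cell with fair labels is $\mathbb Ee^{x\varrho}-1$. Here $\varrho=(2/\pi)\arcsin\langle\theta,\theta'\rangle$ is the correlation between the sign functions of two independent directions. The variable $\varrho$ is symmetric and $\mathbb E\varrho^2\le1/r$, so this divergence is at most $x^2/r$.

Replacing all labels in the pair by fair signs thus costs at most $Dx^2/r$ in squared Hellinger distance. Then changing the two Poisson means $(1\pm\tau)2N/J$ to $2N/J$ costs at most $4N\tau^2/J$. The resulting law does not depend on $\xi_j$. By the triangle inequality,

$$
\beta\le8\Big(\frac{9N^2}{J^2Dr}+\frac{4N\tau^2}{J}\Big)\le72c_\gamma .
$$

*Step 3: all blocks.* This step is a soft-covering calculation in the spirit of Wyner (1975). Under either prior, the data in one block have density $\mathbb E_\xi\prod_j(1+\xi_j\phi_j)$ with respect to $\bar\Gamma^{8b}$. The $\phi_j$ are independent and centered under that measure. By (5), the block's $\chi^2$-divergence is

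$$
\sum_{A\ne\emptyset}\Big(\mathbb E\prod_{j\in A}\xi_j\Big)^2\beta^{|A|}\le2^{8b}\beta^{b/8}.
$$

Over the $k$ independent blocks, the divergence is at most $\exp\{(2^{8+1/\gamma}\beta^{1/8})^b\}-1$. This is below $1/25$ if $c_\gamma$ is small enough.

Each prior's data law is then within total variation $1/10$ of a common law, so the two are within $1/5$ of each other. An estimator as in the statement would give a test whose two error probabilities sum to at most $0.52$. That would require total variation at least $0.48$, a contradiction. ∎

### A.4 Proof of Theorem 2

Choose

$$
k=\lfloor\kappa/4\rfloor,\qquad b=\lfloor\log_2\{(M-1)/k\}\rfloor.\tag{7}
$$

Then $1+k2^b\le M$ and $2^b\ge M^\gamma$. It follows that $k\le2^{b/\gamma}$ and $J\ge c\gamma\kappa\log M$. The density ratios are less than $\kappa$.

We construct one model requiring $N\ge cnJ/(1+\omega)$ and another requiring $N\ge cn\sqrt J$. The theorem follows by using whichever bound is larger.

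In both models we take $T_q=(1-2t)^2/2+\widehat\vartheta/4$ for an estimator $\widehat\vartheta$ of $\vartheta_q$. For large $n$ we will have $\tau\le\min\{\varepsilon,4\varepsilon_0\}$, and the right side of (4) will be at most $\varepsilon/2$. By (6), it then suffices to prove

$$
Q^n\{|\widehat\vartheta-\vartheta_q|>\varepsilon\}\le1/4\qquad\text{whenever }\mathrm{KL}(Q\|P_q)\le\omega/n.\tag{8}
$$

If $t\le\varepsilon$, the choice $\widehat\vartheta=0$ satisfies (8). Assume from now on that $t>\varepsilon$.

**The linear term.** Take $r=1$ and $\tau^2=16(1+\omega)/(n\varepsilon^2)$. Write $w_q(j,a)=\bar w_j+a\delta_j$, so that $|\delta_j|\le t/2$. Let $\zeta(W)=2a\delta_j/(t\tau)$ if $S=1$ and $X$ lies in stratum $(j,a)$, and let $\zeta(W)=0$ otherwise.

Then $|\zeta|\le1/\tau$ and $\mathbb E_{P_q}\zeta=J^{-1}\sum_j\xi_j\delta_j$. So

$$
\widehat\vartheta=\frac1J\sum_j\bar w_j+\frac1n\sum_{i=1}^n\zeta(W_i)
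$$

is unbiased under $P_q$. By Hoeffding's inequality, the event $E$ in (8) has $P_q^n(E)\le2e^{-8(1+\omega)}$. The data-processing inequality gives

$$
Q^n(E)\le\frac{\omega+\log2}{\log\{1/P_q^n(E)\}}\le\frac14 .
$$

Finally, take $D$ large enough that the conditions involving $D$ in Lemma 4 are not binding for $N\le J/\tau^2$. The lemma yields $N\ge cJ/\tau^2\ge cnJ/(1+\omega)$.

**The square-root term.** Take $\tau=0$ and $D=\lceil n^2/(AJr)\rceil$. We will choose $A=A(\varepsilon)$ first, then $r$, and then $n$.

Use a Poisson number of observations with mean $n/2$. This number exceeds $n$ with probability $o(1)$, so we may analyze a Poisson sample. Under $P_q$, each cell contains a Poisson number of source-1 points with mean $x=nt/(8JD)\le Ar/(8n)$.

If cell $e$ contains exactly two source-1 points $(v,Y)$ and $(v',Y')$, put $F_e=YY'\operatorname{sign}\langle v,v'\rangle$. Otherwise put $F_e=0$. Let $p_2=e^{-x}x^2/2$.

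In an inactive cell, $\mathbb EF_e=0$. In an active cell, $\mathbb EF_e=p_2a_r$, where $a_r$ does not depend on $\theta_e$ by rotation invariance. Averaging over $\theta_e$ gives

$$
a_r=\frac2\pi\,\mathbb E|\arcsin\langle v,v'\rangle|\ge c/\sqrt r .
$$

Let $w_q(e)$ be the weight of the stratum containing $e$, and define

$$
\widehat\vartheta=\frac{1}{JDp_2a_r}\sum_ew_q(e)F_e .
$$

For large $n$ we have $JDp_2\ge cAr\varepsilon^2$. Under $P_q$, the estimator is unbiased with variance at most $2/(JDp_2a_r^2)\le C/(A\varepsilon^2)$. Choose $A$ so that its error is at most $\varepsilon/2$ with probability at least $0.9$. Note also that adding one point changes $\widehat\vartheta$ by at most $C/(A\varepsilon^2\sqrt r)$.

Now let $\mathrm{KL}(Q\|P_q)\le\omega/n$. Put $\varphi=dQ/dP_q$, $Q'=\min(\varphi,2)P_q$ and $Q''=Q-Q'$. The Poisson sample from $Q$ is the union of independent Poisson samples from $Q'$ and $Q''$. We treat the two parts separately.

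- *The part $Q''$.* Since $\varphi\log\varphi-\varphi+1\ge(\varphi-2)_+\log2$, the mass of $Q''$ is at most $2\omega/n$. With probability at least $0.9$, it contributes at most $10\omega$ points. Choose $r$ so large that these points change $\widehat\vartheta$ by at most $\varepsilon/2$.
- *The part $Q'$.* Realize the samples from $Q'$ and from $P_q$ as coupled thinnings of one Poisson process with intensity $nP_q$. By Pinsker's inequality, the expected number of points belonging to exactly one of them is at most $\sqrt{n\omega/2}$. Such a point affects $\widehat\vartheta$ only if its cell contains another source-1 point of the dominating process. The expected number of these pairs is at most $2x\sqrt{n\omega/2}=o(1)$.

The total failure probability is at most $0.2+o(1)$, uniformly over $q$, $Q$ and the model. This proves (8).

We have $N^2/(J^2Dr)\le AN^2/(Jn^2)$. Also, $3N\le JD$ holds for $N\le n\sqrt J$ when $n$ is large. Lemma 4 therefore gives $N\ge cn\sqrt J$. ∎

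### A.5 Proofs of Lemma 3 and Theorem 3

*Proof of Lemma 3.* We use moment matching for Poisson mixtures, following Valiant and Valiant (2011) and Wu and Yang (2016). We may assume that $N/(n\log n)$ exceeds a large absolute constant, since otherwise the bound is trivial.

Put $n'=16n$, $k=\lceil\log_2(60n')\rceil$, $\Lambda=k/12$ and $a=n'/N\le\Lambda$. Markov's polynomial inequality states that a polynomial $p$ of degree at most $k$ satisfies $\|p'\|_\infty\le(2k^2/\Lambda)\|p\|_\infty$ on $[0,\Lambda]$. Hence

$$
|p(a)-p(0)|\le\eta\|p\|_\infty,\qquad\eta:=24ka\le Cn\log n/N\le1.
$$

By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\sigma^+-\sigma^-$ on $[0,\Lambda]$ of total variation norm at most $\eta$. Thus $\nu_0=\delta_0+\sigma^+$ and $\nu_1=\delta_a+\sigma^-$ have equal moments of orders $0,\dots,k$.

For $i=0,1$, draw a Poisson process of pairs $(t,w)$ with $t>0$ and intensity $n't^{-1}\nu_i(dt)P(dw)$. Define the random measure

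$$
\Xi_i=\nu_i(\{0\})P+\frac1{n'}\sum_{(t,w)}t\,\delta_w .
$$

Up to added measures of expected mass at most $\eta$, the measure $\Xi_0$ equals $P$, and $\Xi_1$ equals $N^{-1}\sum_{l\le N'}\delta_{W_l}$. Here $N'$ is Poisson with mean $N$ and the $W_l$ are i.i.d. from $P$.

Let $Q_i$ be $\Xi_i$ normalized, and set $v_0=V(P)$ and $v_1=\mathbb EV(\widehat P_N)$. By Markov's and McDiarmid's inequalities, for each $i$, with probability at least $0.9$, the mass of $\Xi_i$ is at least $1/2$ and

$$
|V(Q_i)-v_i|\le CB(\eta+N^{-1/2}).
$$

Given $\Xi_i$, draw a Poisson sample with intensity $n'\Xi_i$. If it has at least $n$ points, apply the assumed estimator to $n$ of them chosen at random. With probability at least $0.9\cdot0.99\cdot0.75>0.66$, the result is within $\varepsilon+CB(\eta+N^{-1/2})$ of $v_i$.

Unconditionally, this sample is a union over $j\ge1$ of independent Poisson processes with intensities $b_{ij}P$, in which each point is repeated $j$ times. The coefficients are

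$$
b_{ij}=n'\int\frac{e^{-t}t^{j-1}}{j!}\,\nu_i(dt).
$$

Expanding the exponential and cancelling the matched moments gives

$$
\sum_j|b_{0j}-b_{1j}|\le3n'\sum_{l>k}\frac{(2\Lambda)^l}{l!}\le3n'2^{-k}\le\frac1{20}.
$$

The two samples are therefore within total variation $1/20$. Since $2(0.66)-0.05>1$,  the two intervals around $v_0$ and $v_1$ must intersect. ∎

*Proof of Theorem 3.* Let $\eta_N$ denote the bound in Lemma 3. Changing one row changes every $\widehat P_q$ by at most $1/N$ in total variation.

For the upper deviation, fix a minimizer $\bar q$ of $\Psi(P_q)$. The measure $\widehat P_{\bar q}$ is the conditional expectation, given the data, of the empirical law of the pooled sample in step 1 of Algorithm 1. Convexity and Lemma 3 give

$$
\mathbb EV_1(\widehat P_{\bar q})\le V_1(P_{\bar q})+\eta_N,\qquad\mathbb EV_0(\widehat P_{\bar q})\ge V_0(P_{\bar q}).
$$

Since $\widetilde I\le\Psi(\widehat P_{\bar q})$, McDiarmid's inequality gives the upper bound.

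For the lower deviation, fix $(f,\boldsymbol g)$ with $\min_mR^{(m)}(f,g^{(m)})\ge I^*-B/N$. Let $e_m$ be the $m$-th vertex of the simplex. Because $V_0(\widehat P_q)=\sum_mq_mV_0(\widehat P_{e_m})$,

$$
\widetilde I\ge\min_m\Big[\widehat{\mathbb E}^{(m)}\ell(Y,f+g^{(m)})-V_0(\widehat P_{e_m})\Big].
$$

By Lemma 3, each bracket has mean at least $I^*-B/N-\eta_N$. Each has bounded differences $2B/N$. McDiarmid's inequality and a union bound over $m$ complete the proof. ∎

### A.6 Proof of Theorem 4

Constants in this proof may depend on $\varepsilon$ and $\gamma$.

**Upper bounds.** Each source is a law on $2d$ points. If $N\ge C(d+\log M)$, then with probability at least $3/4$ every empirical law is within total variation $\varepsilon/8$ of its source. This follows from the expectation bound $\sqrt{d/N}$ and McDiarmid's inequality. On that event $|\widetilde I-I^*|\le\varepsilon$, so $N^*\lesssim d+\log M$ in all cases.

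For the other upper bounds, take $s=\lceil64\kappa/\varepsilon^2\rceil$. By Lemma 1, it is enough to estimate each $\Psi(P_q)$, $q\in\Delta_s$, to within $\varepsilon/2$ with failure probability at most $1/(4|\Delta_s|)$. We use a Poisson number of pooled observations with mean $N'=N/2$, which adds $e^{-cN}$ to each failure probability.

*Known covariate laws.* Suppose $N\le d$. Split level $x$ uniformly at random into $\lceil dP_q(X=x)\rceil$ cells. There are at most $2d$ cells, with known masses $p_e\le1/d$. Discard those with $p_e<\varepsilon/(8d)$, which causes bias at most $\varepsilon/4$.

Let $F_e$ be the product of the two outcomes if cell $e$ contains exactly two points, and zero otherwise. That event has known probability $\pi_e\ge c(Np_e)^2$. The sum $\sum_ep_eF_e/\pi_e$ is unbiased for the contribution of the retained cells. Its terms are independent and bounded by $Cd/N^2$, and its variance is at most $Cd/N^2$.

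Bernstein's inequality gives failure probability at most $2e^{-cN^2/d}$. By (1), $N\ge C\sqrt{d\kappa\log M}$ suffices. If this value exceeds $d$, we use the bound $d+\log M$ instead.

*Unknown covariate laws, $M\le d^{1-\gamma}$.* We use a smoothed alternating series, in the spirit of Orlitsky et al. (2016). Put $a=(\gamma/8)\log d$ and $g_j=(-a)^j/j!$. For a level $x$ containing $j\ge2$ points, let

$$
F_x=\frac{1-g_{j-1}}{j-1}\sum_{i\ne i'}Y_iY_{i'},
$$

where the sum is over ordered pairs in that level. Put $F_x=0$ for $j\le1$.

Write $t=N'P_q(X=x)$ and $\mu_x=\mathbb E_{P_q}(Y\mid X=x)$. Since $g_0=1$,

$$
\mathbb EF_x=t\mu_x^2\{1-e^{-t}J_0(2\sqrt{at})\},
$$

where $J_0$ is the Bessel function. It satisfies $|J_0|\le1$ and tends to zero at infinity. Choose $K$ such that $|J_0(2\sqrt y)|\le\varepsilon/8$ for $y\ge K$. The bias of $\sum_xF_x/N'$ is then at most $\varepsilon/8+Kd/(aN')$, which is at most $\varepsilon/4$ when $N\ge Cd/\log d$.

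Adding a point changes $(j-1)^{-1}\sum_{i\ne i'}Y_iY_{i'}$ by at most $5$, and $j|g_{j-1}|\le e^{2a}$. So adding a point changes $\sum_xF_x$ by at most $7d^{\gamma/4}$. The same bound holds for the increments of its conditional mean given the total count.

Apply McDiarmid's inequality given the total count, together with a Poisson tail bound for that count. The failure probability is at most $C\exp(-cN/d^{\gamma/2})$. This suffices for large $d$, because (1) with $\kappa=M$ gives $\log|\Delta_s|\le CM\le Cd^{1-\gamma}$.

**Lower bounds.**

*The term $\log M$.* Let $X$ be constant. If every source has $\mathbb EY=1/2$, then $I^*=1/4$. If one uniformly chosen source has $\mathbb EY=0$ instead, then $I^*=0$. The $\chi^2$-divergence of the second data law from the first is $\{(4/3)^N-1\}/M$. Hence $N^*\gtrsim\log M$.

*Part (a).* Let $k_0,b_0$ be the values in (7), and put $d'=\lfloor(d-1)/32\rfloor$. Use the family of Section A.3 with $r=1$, $\tau=0$ and

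$$
b=\min\{b_0,d'\},\qquad k=\min\{k_0,\lfloor d'/b\rfloor\},\qquad D=\lfloor d'/(kb)\rfloor .
$$

It uses at most $d$ levels, and its covariate laws are known. The condition $k\le2^{b/\gamma}$ holds because either $b=b_0$ or $k=1$. Moreover, $J\asymp\min\{d,\kappa\log M\}$ and $JD\asymp d$. Lemma 4 gives

$$
N^*\gtrsim J\sqrt D\asymp\min\{d,\sqrt{d\kappa\log M}\}.
$$

*Part (b).* If $M\ge d^{1+\gamma}$, apply part (a) with $\kappa=d$ and with $\gamma/(1+\gamma)$ in place of $\gamma$.

For the remaining case, let source 1 be arbitrary on the first $d-1$ levels, and let every other source have $X=d$ and $Y=1$. Then $I^*$ equals the ordinary importance of source 1. So Lemma 3 applies to $\Psi$ on $d-1$ levels, with $n=\max\{N^*,2\}$.

Apply it to a uniform exposure with an independent fair outcome, using $\lfloor d/10\rfloor$ draws. The true importance is zero. The expected plug-in value is at least the expected fraction of observations that are alone in their level, which exceeds $0.8$. Hence $n\log n\gtrsim d$, and so $N^*\gtrsim d/\log d$. ∎

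## References

Berta, M., Gavalakis, L. and Kontoyiannis, I. (2024). A third information-theoretic approach to finite de Finetti theorems. arXiv:2304.05360.

Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics*. arXiv:1702.03760.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*.

Diakonikolas, I., Gouleakis, T., Peebles, J. and Price, E. (2018). Sample-optimal identity testing with high probability. *ICALP*.

Guo, Z. (2024). Statistical inference for maximin effects: Identifying stable associations across multiple studies. *Journal of the American Statistical Association*.

Haghtalab, N., Jordan, M. I. and Zhao, E. (2022). On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*.

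Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*. arXiv:1705.00807.

Jiao, J., Han, Y., Fischer-Hwang, I. and Weissman, T. (2019). Estimating the fundamental limits is easier than achieving the fundamental limits. *IEEE Transactions on Information Theory*. arXiv:1707.01203.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Meinshausen, N. and Bühlmann, P. (2015). Maximin effects in inhomogeneous large-scale data. *Annals of Statistics*.

Minsker, S. (2022). U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842.

Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*.

Peng, B. (2024). The sample complexity of multi-distribution learning. *COLT*. arXiv:2312.04027.

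Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Valiant, G. and Valiant, P. (2011). The power of linear estimators. *FOCS*.

Wang, Z., Si, N., Guo, Z. and Liu, M. (2024). Inference for stable variable importance across multi-source domains via adversarial learning. arXiv:2409.07380.

Williamson, B. D., Gilbert, P. B., Simon, N. R. and Carone, M. (2023). A general framework for inference on algorithm-agnostic variable importance. *Journal of the American Statistical Association*.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory*.

Zhang, Z., Zhan, W., Chen, Y., Du, S. S. and Lee, J. D. (2024). Optimal multi-distribution learning. *COLT*. arXiv:2312.05134.

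Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
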